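# Finite Convergence of the Original Multi-Valued Neuron under Random Sampling for $k\ge3$, with a Doubly Exponential Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Liang showed that the error-correction rule of the $k$-valued multi-valued neuron (MVN) can fail for $k=2$. They proved convergence for a modified neuron and left the original rule with a real learning rate open. We settle this question for patterns drawn independently from an arbitrary distribution that is separable with a positive margin. For every $k\ge3$, with positive rates bounded above and away from zero, the original rule almost surely makes finitely many corrections, even if the learning set is infinite. We also determine the worst-case cost. At every sufficiently small fixed margin, with zero initial weights and unit rate, the largest expected number of corrections for $n$ inputs is $\exp(\exp(\Theta(n)))$. For the modified neuron it is bounded independently of $n$.**

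*Keywords*—Complex-valued neural networks, Multi-valued neuron, Error-correction learning, Finite convergence, Mistake bound

## I. Introduction

The discrete MVN [1], [2], [3] is a complex-valued counterpart of the perceptron. Fix an integer $k\ge2$, and put $\varphi=\pi/k$, $\varepsilon=e^{2i\varphi}$ and $E_k=\{1,\varepsilon,\dots,\varepsilon^{k-1}\}$. An input vector is $X=(1,x_1,\dots,x_n)$ with $|x_j|=1$. For $W\in\mathbb C^{n+1}$ the neuron outputs $P(W\cdot X)$, where $W\cdot X=w_0+w_1x_1+\dots+w_nx_n$, $P(0)=1$, and
$$P(z)=\varepsilon^s\quad\text{if}\quad 2s\varphi\le\arg z<2(s+1)\varphi. \tag{1}$$
The region in (1) is called sector $s$, with $s$ taken modulo $k$. We write $\langle A,B\rangle=A\cdot\overline B$.

A pattern is a pair $(X,q)$. It is *right* if $P(W\cdot X)=\varepsilon^q$, and *wrong* otherwise. A presented pattern that is wrong causes the correction
$$W_{r+1}=W_r+\frac{C_r}{n+1}(\varepsilon^{q_r}-\varepsilon^{s_r})\overline{X_r}. \tag{2}$$
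Here $r$ counts corrections and $\varepsilon^{s_r}$ is the actual output. The rates are fixed in advance, with $0<C_{min}\le C_r\le C_{max}$. Let $M\le\infty$ be the total number of corrections.

*Definition 1.1:* A set of patterns has *margin* $\gamma>0$ if there is a unit vector $U$ such that, for every $(X,q)$ in the set, the open disc with center $U\cdot X$ and radius $\gamma\sqrt{n+1}$ lies in sector $q$. A distribution has margin $\gamma$ if it is concentrated on such a set.

Once its classes are assigned to their sectors, every finite $k$-separable set in the sense of [2], [3] has a positive margin. It suffices to rotate a separating vector slightly counterclockwise.

Finite convergence of (2) on $k$-separable sets was asserted in [2], [3], [4]. Xu and Liang [6] pointed out a gap in the proofs and gave a counterexample for $k=2$. They noted that the repair in [5] uses complex rates that depend on the unknown solution. They then proved a Novikoff-type bound [8] for the centered activation $Q(z)=P(e^{i\varphi}z)$ of [7], and recorded the original case as open [6, Remark 3.1]. A later argument for the original rule [9] uses an invalid inequality, as explained in Section III. Finite convergence theorems for subgradient steps, such as [10], do not apply, because (2) is a *rotated* subgradient step.

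We study *random presentation*, in which patterns are drawn independently from one distribution. We also use the *first-error order*, in which the first wrong pattern of a finite list is always corrected.

*Theorem 1.1:* Let $k\ge3$.

1) Under random presentation from a distribution with positive margin, $\mathbb EM<\infty$ for every $W_1$. Almost surely, the final weights have error probability zero.

2) Let $M_k(n,\gamma)$ be the supremum of $\mathbb EM$ over distributions with margin $\gamma$, for $W_1=0$ and $C_r=1$. There is $\gamma_k>0$ such that, for each $0<\gamma\le\gamma_k$, there are $c,c'>0$ with
$$\exp(e^{cn})\le M_k(n,\gamma)\le\exp(e^{c'n})\quad\text{for all large }n.$$

The restriction $k\ge3$ is necessary, since the example in [6] fails in every order of presentation. Section II proves the lower bound, Section III compares the two neurons, and Section IV proves convergence and the upper bound.

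We use the Hoeffding–Azuma inequality [15] in the following form. A real martingale $Z_r$ that starts at zero and has increments bounded by $b$ satisfies
$$\Pr\Big(\max_{r\le T}|Z_r|\ge a\Big)\le2e^{-a^2/(2b^2T)}. \tag{3}$$

## II. Example of slow MVN learning

*Theorem 2.1:* For every $k\ge3$ there are positive constants $\gamma_k,c_k,N_k$ with the following property. If $N_k\le N\le e^{c_kn}$, there is a list of at most $N$ patterns, with inputs in $E_k$ and margin $\gamma_k$, on which (2) makes at least $e^{c_kN}$ corrections in the first-error order, with $W_1=0$ and $C_r=1$. For every $\alpha>0$, random presentation from a suitable distribution on this list makes the same corrections with probability at least $1-\alpha$.

The learning will proceed in stages. The number $m_j$ of corrections in stage $j$ will be nearly proportional to $\sum_{l<j}m_l/(j-l)$, which forces exponential growth. The underlying fact is classical: the matrix $(1/(j-l))_{j\ne l}$ is a bounded operator, while its triangular part is not [11].

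*Proof:* We choose a large integer $R$ depending on $k$, and then a large integer $L$ depending on $k$ and $R$. Constants in $O(\cdot)$ depend only on $k$. Put
$$\kappa=R^{-3/5},\quad B=R^{-1/3},\quad \Lambda=2(\ln R-1)\tan\varphi,\quad \beta_\tau=\kappa+\tau ie^{-i\varphi}B,$$
where $\tau=\pm1$. The list consists of $L$ *starters* $t=1,\dots,L$, followed by the *main patterns*
$$(1,+),(1,-),\dots,(J,+),(J,-),\qquad J=\lfloor(N-L)/2\rfloor.$$
Let $s_*=\lfloor k/2\rfloor+1$. The first starter has label $k-s_*$. All other labels are arbitrary.

**1) Planned corrections.** For a pattern $p$, put $X'_p=\varepsilon^{-q_p}X_p$ and $z_p=W\cdot X_p'$. Its *planned sector* $s_p$ is $s_*$ for a starter and $-\tau$ for $(j,\tau)$. Put $\delta_p=1-\varepsilon^{s_p}$. When $z_p$ lies in sector $s_p$, rule (2) adds $\delta_p\overline{X_p'}/(n+1)$ to $W$. We call this the *planned correction*.

Define $y_p=\Lambda\overline{\delta_p}z_p/(4\sin^2\varphi)$. A planned correction on $p'$ adds to $y_p$ the number
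$$H(p',p)=\frac{\Lambda\,\delta_{p'}\overline{\delta_p}}{4\sin^2\varphi}\,\frac{\langle X'_p,X'_{p'}\rangle}{n+1}.$$
Thus $H(p,p)=\Lambda$ for main patterns, and $H(p,p)=\Lambda_*$ for starters, where $\Lambda_*\ge\Lambda$.

For a starter, $\arg\delta_p=s_*\varphi-\pi/2\in\{\varphi/2,\varphi\}$. With $\chi=\pi/2+(s_*+1)\varphi$, this gives the following test.

(A) A starter is right if $|\arg y_p|<\varphi/2$. It is in its planned sector if the angle between $y_p$ and $e^{i\chi}$ is less than $\varphi$.

For a main pattern put $w_p=e^{-i\varphi}y_p/\cos\varphi$. This is a positive multiple of $-iz_p$ for $\tau=+1$, and of $i\varepsilon^{-1}z_p$ for $\tau=-1$. This gives a second test.

(B) Suppose that the angle between $w_{j,\tau}$ and $-\tau i$ is less than $\varphi$. Then the pattern is either right or in its planned sector. It is right if $\operatorname{Re}w_{j,\tau}>0$, and wrong if $\operatorname{Re}w_{j,\tau}<0$.

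**2) The inputs.** Put $S_0=L^{1/5}$. For integers $l\le0$, define fictitious past counts by
$$S_l=S_0(1-1/R)^{-l},\qquad m_l=S_l-S_{l-1}=S_l/R.$$
For $1\le j\le R^2$, let
$$Y_{j,\tau}=\kappa\overline{\beta_\tau}-\frac{i}{S_0}\sum_{l\le0}\frac{m_l}{j-l},$$
and let $Y_{j,\tau}=0$ for $j>R^2$. The displayed expression has modulus at most $2$ for every $j\ge1$.

Let $\omega$ have density $\omega/(2\pi^2)$ on $[0,2\pi]$, so that $\pi\mathbb Ee^{il\omega}=-i/l$ for integers $l\ne0$. Let $u,v,\zeta_t,\xi_j$ be independent uniform signs, independent of $\omega$. Define
$$\begin{aligned}f_t&=\zeta_t+e^{-i\chi}\zeta_{t-1}+L^{-3/5}v+L^{-1}u,\\ f_{j,\tau}&=\sqrt\pi\,e^{-ij\omega}+\tau\sqrt{\pi-10B^2}\,\xi_j+\beta_\tau u+L^{-1/5}\overline{Y_{j,\tau}}\,v.\end{aligned}$$
We also introduce an auxiliary pattern $o$, outside the list, with $s_o=s_*$ and $f_o=u$. All these variables have modulus at most $5$.

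We claim that the inputs can be chosen so that
$$|H(p',p)-\mathbb Ef_{p'}\overline{f_p}|\le L^{-2}\qquad(p\ne p'). \tag{4}$$
For each of the $n$ input coordinates, draw an independent copy of the family $(f_p)$. Given that copy, draw this coordinate of each $X'_p$ independently from $E_k$, with mean equal to the conjugate of $2f_p\sin\varphi/(\sqrt\Lambda\,\delta_p)$. This is possible when $\Lambda\ge100$, because the convex hull of $E_k$ contains the disc of radius $1/2$.

Apart from a term that tends to zero with $1/n$, $H(p',p)$ is then an average of $n$ independent bounded variables with mean $\mathbb Ef_{p'}\overline{f_p}$. By (3) and a union bound, (4) holds with positive probability if $c_k$ is small and $N_k$ is large. Fix such inputs. In particular,
$$H((l,\sigma),(j,\tau))=\beta_\sigma\overline{\beta_\tau}+O(L^{-2/5})+\begin{cases}-i/(j-l),&l\ne j,\\10B^2,&l=j,\ \sigma\ne\tau.\end{cases} \tag{5}$$

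**3) The margin.** Take $W=\delta_o\overline{X_o'}/(n+1)$, so that $\|W\|\sqrt{n+1}\le2$. For these weights, (4) gives
$$y_t=L^{-1}+O(L^{-2}),\qquad w_{j,\tau}\cos\varphi=\kappa e^{-i\varphi}-\tau iB+O(L^{-2}).$$
Since $\kappa/B$ is small, (A) and (B) place every $z_p$ inside sector $0$. Its distance from the boundary is bounded below in terms of $k,R,L$ alone. Hence the list has a margin $\gamma_k>0$ independent of $n$ and $N$.

**4) The starters.** At $W_1=0$ the first starter receives its planned correction, by the choice of its label. When the turn of starter $t\ge2$ arrives, $y_t=e^{i\chi}+O(L^{-1/5})$, so it also receives its planned correction. From its correction until the end of the starter phase, each starter satisfies $|y_t-\Lambda_*|\le3$ and is right. Thus the first $L$ corrections are one planned correction on each starter.

**5) The main stages.** Stage $j$ will consist of $m_j^+$ planned corrections on $(j,+)$, followed by $m_j^-$ on $(j,-)$. Put
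$$m_j=m_j^++m_j^-,\qquad S_j=S_{j-1}+m_j,\qquad D_j=D_{j-1}+m_j^+-m_j^-,$$
with $D_j=0$ for $j\le0$. We prove by induction that the run has this form, that a pattern stays right after its turn, and that
$$\frac1R\le\frac{m_j}{S_j}\le\frac9R,\qquad |D_j|\le\frac{AS_j}R. \tag{6}$$
The absolute constant $A$ is identified in Step 7. These inequalities hold for $j\le0$.

Assume the assertions for all stages before $r$. Consider a moment of stage $r$ up to which the run has the stated form and the current counts satisfy
$$m_r^\pm\le6S_{r-1}/R. \tag{7}$$
Write $S,D$ for the current values of $S_r,D_r$. Sums below extend over $l\le r$. For $1\le j\le r$, summing (4) and (5) gives
$$y_{j,\tau}=\Lambda m_j^\tau-i\sum_{l\ne j}\frac{m_l}{j-l}+\overline{\beta_\tau}(\kappa S+ie^{-i\varphi}BD)+O(B^2m_j+S/R^2). \tag{8}$$
Indeed, the starters contribute $S_0Y_{j,\tau}+O(1)$, which supplies the fictitious past when $j\le R^2$. When $j>R^2$, the missing term has modulus at most $2S_0\le2e^{-R}S$. The other approximation errors are $O(1+L^{-2/5}S)$, which is $O(S/R^2)$ for large $L$.

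Put $b_\tau=\tau B^2+2B\kappa\sin\varphi$, so that $|b_\tau|\le2B^2$. Then (8) yields
$$\operatorname{Re}w_{j,\tau}=\Lambda m_j^\tau-\tan\varphi\sum_{l\ne j}\frac{m_l}{j-l}+\kappa^2S+b_\tau D+O(B^2m_j+S/R^2). \tag{9}$$

Every $m_l$, and also $D$, is $O(S/R)$. Splitting the sum at $|j-l|=R$ gives $\sum_{l\ne j}m_l/|j-l|=O(S\ln R/R)$. Consequently
$$w_{j,\tau}\cos\varphi=-\tau iB\kappa S+O(S\ln R/R).$$
Since $B\kappa=R^{-14/15}$, test (B) applies to all main patterns with $j\le r$.

**6) Earlier patterns stay right.** For a starter, the terms containing $Y$ contribute $O(L^{-4/5})$ per correction, and only during the first $R^2$ stages. Those stages contain at most a multiple of $L^{1/5}$ corrections, with a factor depending only on $R$. For large $L$ we therefore have
$$y_t=\Lambda_*+\kappa S/L+O(1)+O(BS/(RL)).$$
As $\Lambda_*$ is large and $B/(R\kappa)$ is small, the starter is right by (A).

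Now let the turn of $(j,\tau)$ be over. At the end of that turn, $\operatorname{Re}w_{j,\tau}\ge0$. By (B), it suffices to show that the later corrections have a positive total effect on this real part.

By (5), a correction on $(j,-)$ increases $\operatorname{Re}w_{j,+}$ by at least $B^2$. A correction on $(l,\sigma)$ with $l>j$ changes $\operatorname{Re}w_{j,\tau}$ by at least
$$\frac{\tan\varphi}{l-j}+\frac{\kappa^2}2+\sigma b_\tau. \tag{10}$$

Case I: $r-j\le R^{3/5}$. Every term (10) is positive, because $B^2=R^{-2/3}$.

Case II: $r-j>R^{3/5}$. By (6), $S-S_j\ge\frac12R^{-2/5}S$. The sum of the terms (10) is at least
$$\tfrac12\kappa^2(S-S_j)-2B^2|D-D_j|\ge\tfrac14R^{-8/5}S-O(R^{-5/3}S)>0.$$

**7) Completion of the stage.** Summation by parts gives
$$\Sigma_r:=\sum_{l<r}\frac{m_l}{r-l}=S_{r-1}-\sum_{l\ge1}\frac{S_{r-1-l}}{l(l+1)}.$$
By (6), $(1-9/R)^l\le S_{r-1-l}/S_{r-1}\le(1-1/R)^l$. Hence
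$$\psi(1/R)\le\frac{\Sigma_r}{S_{r-1}}\le\psi(9/R),\qquad \psi(x)=\frac{x\ln(1/x)}{1-x}. \tag{11}$$

By (9) and (11), $(r,\tau)$ is wrong at the start of its turn, and it can be wrong only while $m_r^\tau\le5S_{r-1}/R$. One more correction therefore preserves (7). Together with Step 6, this shows that both turns are completed in the stated form.

Each correction on $(r,\tau)$ adds $\Lambda$ to $\operatorname{Re}w_{r,\tau}$, so its turn ends with this real part in $[0,\Lambda]$. We may assume $\Lambda\le S_0/R^2$. Replacing $S,D$ in (9) by $S_{r-1},D_{r-1}$ costs $O(B^2m_r)$. Thus
$$\left|\Lambda m_r^\tau-\Sigma_r\tan\varphi+\kappa^2S_{r-1}+b_\tau D_{r-1}\right|\le AB^2S_{r-1}/R \tag{12}$$
for an absolute constant $A$. The error terms in (9) and (12) do not use the bound on $D_j$, so this choice of $A$ is not circular.

Subtracting the two instances of (12) gives
$$|D_r|\le\Big(1-\frac{2B^2}\Lambda\Big)|D_{r-1}|+\frac{2B^2}{\Lambda}\frac{AS_{r-1}}R\le\frac{AS_r}R.$$
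Adding them and using (11) gives
$$\frac1R\,\frac{\ln R}{\ln R-1}-O(R^{-6/5})\le\frac{m_r}{S_r}\le\frac9R\,\frac{\ln R-\ln9}{\ln R-1}+O(R^{-6/5}).$$
For large $R$ this implies (6), and the induction is complete.

**8) The count and the distribution.** The run ends after stage $J$. It has at least $S_J-S_0\ge e^{J/R}-1$ corrections. This is at least $e^{c_kN}$ for suitable $c_k$ and $N_k$.

Finally, give the $p$-th pattern of the list a probability proportional to $\vartheta^p$. At each weight vector of the run, the next correction misses the first wrong pattern with probability at most $\vartheta/(1-\vartheta)$. The run is finite, so a small enough $\vartheta>0$ makes the total probability of a deviation at most $\alpha$. ■

*Remark 2.1:* Taking $N=\lfloor e^{c_kn}\rfloor$ and $\alpha=1/2$ proves the lower bound in Theorem 1.1. The distribution is very far from uniform, and the constants $\gamma_k,c_k$ are very small. The theorem concerns the worst case.

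## III. Comment

The difference between the two neurons can be expressed by one rotation. For a pattern $(X,q)$ define
$$g^{(s)}=\frac{e^{i\varphi}(\varepsilon^q-\varepsilon^s)\overline X}{2\sqrt{n+1}},\qquad \ell(V)=\max_s\big(-\operatorname{Re}\langle V,g^{(s)}\rangle\big)\ge0.$$
Since $e^{i\varphi}\varepsilon^s$ bisects sector $s$, the maximum is attained when $\varepsilon^s=P(V\cdot X)$. Denote the corresponding vector by $g(V)$. For a right pattern, $g(V)=0$ and $\ell(V)=0$. For all $V,V'$,
$$\operatorname{Re}\langle V-V',g(V)\rangle\le\ell(V')-\ell(V). \tag{13}$$

The real-linear function $z\mapsto\operatorname{Re}[e^{-i\varphi}(\varepsilon^{-q}-\varepsilon^{-s})z]$ is nonnegative on sector $q$. For a wrong pattern, Definition 1.1 therefore gives
$$\sin\varphi\le\|g(V)\|\le1,\qquad \operatorname{Re}\langle g(V),U\rangle\ge\gamma\|g(V)\|. \tag{14}$$
With $V_r=\sqrt{n+1}\,W_r/(2C_{max})$ and $c_r=C_r/C_{max}$, rule (2) becomes
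$$V_{r+1}=V_r+c_re^{-i\varphi}g(V_r). \tag{15}$$

For the modified neuron, the factor $e^{-i\varphi}$ disappears after a rotation of the weights. Take zero initial weights and a constant rate, and let $\Sigma$ be the sum of the lengths of the steps made so far. Then (13) with $V'=0$ and (14) give $\gamma^2\Sigma^2\le\|V\|^2\le\Sigma$. Hence
$$M\le\frac1{\gamma^2\sin\varphi} \tag{16}$$
in every order and every dimension. This is the argument of [6], [8] in the present notation.

The proof in [9, Section 3] applies the same scheme to the original neuron. It uses the inequality $\operatorname{Re}[\overline z(\varepsilon^q-P(z))]\le0$. For $q=0$ and $z=e^{-i\theta}$, however, the left side tends to $1-\cos2\varphi>0$ as $\theta\downarrow0$.

*Remark 3.1:* Theorem 2.1 shows that this scheme cannot be repaired. No bound depending only on $k$ and $\gamma$ holds for the original neuron, even under random presentation.

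## IV. Finite convergence of the original MVN

We first prove two deterministic lemmas. In both, $0\le\varphi\le\pi/3$, $\|U\|=1$, and vectors in $\mathbb C^{n+1}$ satisfy
$$x_{t+1}=x_t+e^{-i\varphi}g_t,\qquad\|g_t\|\le1,\qquad\operatorname{Re}\langle g_t,U\rangle\ge\gamma_0>0 \tag{17}$$
for $1\le t\le T$. Put
$$K_0=4\cdot10^5,\qquad\eta=\gamma_0^6/(2K_0),\qquad K=\lceil23K_0\gamma_0^{-8}\rceil.$$
The first lemma uses the multiplier idea of Zames and Falb [12], with a fractional kernel that compensates for the rotation.

*Lemma 4.1:* If $\Delta\ge1$ and $\operatorname{Re}\langle x_t-x_s,g_t\rangle\le\Delta$ for all $1\le s<t\le T$, then $T\le K_0\Delta/\gamma_0^6$.

*Proof:* Let $\rho=1-1/T$ and $(1-\rho z)^{-1/3}=\sum_{j\ge0}b_jz^j$. The coefficients $b_j=\rho^j\prod_{l=1}^j(1-\frac2{3l})$ are nonnegative, nonincreasing and at most $(j+1)^{-2/3}$. Consider
$$\Phi=\operatorname{Re}\sum_{s\le t}b_{t-s}\langle e^{-i\varphi}g_s,g_t\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(e^{-i\varphi}\zeta^{-1/3}\big)\Big\|\sum_tg_te^{it\omega}\Big\|^2d\omega,$$
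where $\zeta=1-\rho e^{i\omega}$. We have $|\zeta|\ge1/T$, and $\theta=\arg\zeta$ satisfies $|\theta|<\pi/2$. Moreover,
$$\cos\Big(\varphi+\frac\theta3\Big)\ge\sin\frac{\pi/2-|\theta|}3\ge\frac{\cos\theta}3.$$
It follows that
$$\operatorname{Re}(e^{-i\varphi}\zeta^{-1/3})\ge\tfrac13T^{-2/3}\operatorname{Re}\frac1\zeta\ge\tfrac16T^{-2/3}\sum_{j\in\mathbb Z}\rho^{|j|}e^{ij\omega}.$$
The real matrix $(\rho^{|t-s|})$ is positive semidefinite, and its entries are at least $1/e$. Projecting the $g_t$ onto the real line spanned by $U$, we obtain
$$\Phi\ge\tfrac16T^{-2/3}\sum_{s,t}\rho^{|t-s|}\operatorname{Re}\langle g_s,g_t\rangle\ge\frac{\gamma_0^2T^{4/3}}{6e}. \tag{18}$$

For an upper bound, fix $t$ and put $A_j=\operatorname{Re}\langle x_t-x_{t-j},g_t\rangle$, so that $A_j\le\min(j,\lceil\Delta\rceil)$. The terms of $\Phi$ with this $t$ sum to at most
$$b_0+\sum_{j=1}^{t-1}b_j(A_j-A_{j-1}).$$
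This expression is nondecreasing in each $A_j$ with $j\ge1$. It is therefore at most $\sum_{j=0}^{\lceil\Delta\rceil}b_j\le3(3\Delta)^{1/3}$. Thus $\Phi\le3T(3\Delta)^{1/3}$. Comparison with (18) proves the lemma, since $3(18e)^3<K_0$. ■

The second lemma is the main step. It allows arbitrary levels $\lambda_t$, which need not decrease with time. Its induction is similar in spirit to the proofs of the perceptron boundedness theorem [13] and of the oscillation bound for oblique reflection in an orthant [14]. Here we need a bound that is uniform over all configurations of directions.

*Lemma 4.2:* Suppose that the indices $1,\dots,T$ are colored with at most $m$ colors, and that $\|g_s-g_t\|\le\eta$ whenever $s,t$ have the same color. Let $a\ge0$, and let $\lambda_1,\dots,\lambda_T$ belong to a totally ordered set. Assume that
$$\operatorname{Re}\langle x_t-x_s,g_t\rangle\le a\quad\text{whenever }s=1\text{ or }\lambda_s\le\lambda_t. \tag{19}$$
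Then $T<(a+2)K^m$.

*Proof:* Call an interval of indices with first element $s$ *anchored* if $\operatorname{Re}\langle x_t-x_s,g_t\rangle\le a+1$ for all its elements $t$. The whole interval is anchored, and so is each initial segment of an anchored interval. By (19), an interval starting at $s>1$ is anchored if all its levels are at least $\lambda_{s-1}$.

Put $h_j=\lceil a+1\rceil K^{j-1}$. We show by induction that every anchored interval of length at least $h_j$ contains at least $j$ colors. The case $j=m+1$ proves the lemma, and the case $j=1$ is trivial.

Assume the assertion for $j$ and write $h=h_j$. Suppose that an anchored interval $I$ of length $T'\ge Kh$ has at most $j$ colors. Then it has exactly $j$. Renumber it as $I=[1,T']$.

**1) A short block containing all colors occurs early.** Suppose that $[b-h+1,b]\subset I$ contains all $j$ colors. For each $s\le b$, choose $t$ in this block with the color of $s$. Since $I$ is anchored,
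$$\operatorname{Re}\langle x_{b+1}-x_1,g_s\rangle\le\operatorname{Re}\langle x_t-x_1,g_t\rangle+h+\eta b\le2h+\eta b.$$
Sum over $s\le b$. By (17), the left side becomes $\cos\varphi\,\|\sum_{s\le b}g_s\|^2\ge\gamma_0^2b^2/2$. As $\eta\le\gamma_0^2/4$, we obtain
$$b\le b_*:=\lfloor8h/\gamma_0^2\rfloor. \tag{20}$$

**2) Low levels occur throughout $I$.** We have $h\le b_*\le T'$, so $[1,b_*]$ contains all $j$ colors. For each color $c$, choose an index $t_c\le b_*$ of that color with the greatest level. Put $\lambda_*=\min_c\lambda_{t_c}$.

We claim that no $h$ consecutive indices of $I$ all have level above $\lambda_*$. Otherwise, extend such a run as far to the left as possible within $I$. Its first $h$ indices form an anchored interval. By induction they contain all $j$ colors, and by (20) they lie in $[1,b_*]$. But one color never has level above $\lambda_*$ in $[1,b_*]$. This proves the claim.

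**3) Application of Lemma 4.1.** Let $s,t\in I$, and let $c$ be the color of $t$. By Step 2 there is $s'\in I$ with $|s-s'|<h$ and $\lambda_{s'}\le\lambda_*\le\lambda_{t_c}$. Hence
$$\operatorname{Re}\langle x_1-x_s,g_{t_c}\rangle\le b_*+\operatorname{Re}\langle x_{t_c}-x_{s'},g_{t_c}\rangle+h\le b_*+2h.$$
Replacing $g_{t_c}$ by $g_t$ costs at most $\eta T'$. Adding the anchoring inequality gives
$$\operatorname{Re}\langle x_t-x_s,g_t\rangle\le b_*+3h+\eta T'\le11h/\gamma_0^2+\eta T'.$$
Lemma 4.1 now yields $T'\le11K_0\gamma_0^{-8}h+T'/2$. Thus $T'<Kh$, a contradiction. ■

*Theorem 4.1:* Let $k\ge3$, and let the patterns be drawn independently from a distribution with margin $\gamma$. Put $\gamma_0=\gamma(C_{min}/C_{max})\sin\varphi$. There is an absolute constant $A_0$ such that rule (2) satisfies
$$\mathbb EM\le\Big(1+\frac{\|W_1\|}{C_{max}}\Big)\exp\big((2/\gamma_0)^{A_0n}\big). \tag{21}$$
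Almost surely, the final weights have error probability zero.

*Proof:* Let $F(V)=\mathbb E\ell(V)$, and let $p(V)$ be the error probability of $V$. When $p(V)>0$, put
$$G(V)=\mathbb E[g(V)\mid\text{the pattern is wrong}]=\mathbb Eg(V)/p(V).$$
Taking expectations in (13) shows that
$$F(V')\le F(V)\quad\Longrightarrow\quad\operatorname{Re}\langle V-V',G(V)\rangle\le0. \tag{22}$$
In particular, this applies to $V'=0$.

We observe the process only at its corrections. If $p(V_r)=0$, there is almost surely no further correction. If $p(V_r)>0$, there is almost surely another, and its vector $g(V_r)$ has conditional mean $G(V_r)$. Thus the last assertion of the theorem follows once $M$ is shown to be finite.

Put $g_r=c_rG(V_r)$ and
$$Z_r=\sum_{t\le\min(r,M)}\big(c_tg(V_t)-g_t\big).$$
This is a martingale whose increments have norm at most $2$. Let $d=n+1$. Applying (3) to its $2d$ real coordinates gives
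$$\Pr\Big(\max_{r\le T}\|Z_r\|>b\Big)\le4d\,e^{-b^2/(16dT)}. \tag{23}$$

Suppose that $M\ge T$ and $\max_{r\le T}\|Z_r\|\le b$. Define $x_r=V_1+e^{-i\varphi}\sum_{t<r}g_t$ and $\lambda_r=F(V_r)$. By (14), these vectors satisfy (17). By (15), $\|x_r-V_r\|\le b$. Therefore (22) implies (19) with $a=2b+\|V_1\|$.

By the usual volume argument, the unit ball of $\mathbb C^d$ can be partitioned into $m\le(1+4/\eta)^{2d}$ sets of diameter at most $\eta$. Color $r$ by the set containing $g_r$, and put $\Gamma=K^m$. Lemma 4.2 gives
$$T<\Gamma(2b+\|V_1\|+2).$$
This is impossible if $b=T/(4\Gamma)$ and $T\ge2\Gamma(\|V_1\|+2)$. For such $T$, (23) consequently yields
$$\Pr(M\ge T)\le4d\exp\Big(-\frac{T}{256d\Gamma^2}\Big).$$
Summing over $T$, we get
$$\mathbb EM\le2\Gamma(\|V_1\|+2)+1024d^2\Gamma^2.$$
Since $\ln\Gamma\le(1+8K_0\gamma_0^{-6})^{2n+2}\ln K$, this proves (21). ■

Theorems 2.1 and 4.1 together prove Theorem 1.1. Lemma 4.2 also covers the first-error order.

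*Theorem 4.2:* Let $k\ge3$, and let a list of $N$ patterns have margin $\gamma$. In the first-error order with a constant rate, rule (2) stops after fewer than $(\|V_1\|+2)K^{(k-1)N}$ corrections, where $K$ is formed with $\gamma_0=\gamma\sin\varphi$.

*Proof:* Let $j_r$ be the position in the list of the pattern corrected at step $r$, and let $\ell_j$ be the loss of pattern $j$. Take $x_r=V_r$ and $g_r=g(V_r)$. Order the levels $\lambda_r=(-j_r,\ell_{j_r}(V_r))$ lexicographically.

If $\lambda_s\le\lambda_t$, then either pattern $j_t$ is right at $V_s$, or $j_s=j_t$ and its loss at $V_s$ is no larger. In both cases $\ell_{j_t}(V_s)\le\ell_{j_t}(V_t)$. Thus (13) gives (19) with $a=\|V_1\|$. The vectors $g_r$ take at most $(k-1)N$ values, which we use as colors in Lemma 4.2. ■

*Remark 4.1:* For fixed $k\ge3$ and $\gamma\le\gamma_k$, with zero initial weights and unrestricted $n$, Theorems 2.1 and 4.2 show that the worst case of the first-error order is $\exp(\Theta(N))$.

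*Remark 4.2:* The bound (21) depends on the distribution only through its margin. It needs no finite support, no density, and no lower bound on the probabilities of individual patterns.

## V. Conclusions

For $k\ge3$, the original MVN rule converges finitely under random presentation from any distribution with positive margin, with real rates bounded above and away from zero. Centering the sectors is therefore unnecessary for convergence in this setting. It does change the worst-case cost: at a small fixed margin, it replaces a number of corrections that is doubly exponential in $n$ by the dimension-free bound (16).

We have not determined the optimal dependence on $\gamma$. The cyclic order, and the normalized and continuous rules listed in [6], are outside the scope of this paper.

## References

[1] N. N. Aizenberg, Yu. L. Ivaskiv, and D. A. Pospelov, "About one generalization of the threshold function," *Doklady Akademii Nauk SSSR*, vol. 196, no. 6, 1971 (in Russian).

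[2] I. Aizenberg, N. Aizenberg, and J. Vandewalle, *Multi-Valued and Universal Binary Neurons: Theory, Learning, Applications.* Boston: Kluwer, 2000.

[3] I. Aizenberg, *Complex-Valued Neural Networks with Multi-Valued Neurons.* Berlin: Springer, 2011.

[4] I. Aizenberg, "A periodic activation function and a modified learning algorithm for a multi-valued neuron," *IEEE Trans. Neural Netw.*, vol. 21, no. 12, pp. 1939–1949, 2010.

[5] I. Aizenberg, "Adjustments to the proofs of the convergence theorems," online note, as cited in [6].

[6] D. Xu and S. Liang, "Finite convergence of the learning algorithms for a modified multi-valued neuron," *Proc. IJCNN*, Beijing, 2014.

[7] S. Jankowski, A. Lozowski, and J. M. Zurada, "Complex-valued multistate neural associative memory," *IEEE Trans. Neural Netw.*, vol. 7, no. 6, pp. 1491–1496, 1996.

[8] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symp. Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

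[9] D. Alpay, K. Diki, and M. Vajiac, "A note on the complex and bicomplex valued neural networks," arXiv:2202.02354, 2022.

[10] H. H. Bauschke and T. T. Tung, "Finite convergence of a generalized perceptron algorithm," arXiv:2604.22265, 2026.

[11] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, pp. 43–68, 1970.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, pp. 89–108, 1968.

[13] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, pp. 229–235, 1970.

[14] A. Bernard and A. El Kharroubi, "Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$," *Stochastics and Stochastics Reports*, vol. 34, pp. 149–167, 1991.

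[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
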